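\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tv}[1]{\left\Vert #1\right\Vert_{TV}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ueta}{\underline{\eta}}
\newcommand{\uu}{\underline{u}}
\newcommand{\uy}{\underline{y}}

\begin{document}

\title{On the geometric ergodicity of stable periodic $GARCH$ processes with
non-singular innovations: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the theorem of Bibi and
Aknouche (2007) on the geometric ergodicity and exponential $\beta$-mixing of
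periodic $GARCH(p,q)$ processes. We assume that the top Lyapunov exponent is
negative and that the law of the squared innovation, which has mean one, has an
absolutely continuous component. The stationary solution is then exponentially
$\beta$-mixing, and the chain converges geometrically in total variation from
every point of an explicit affine space of full stationary measure. This is the
whole space for almost all values of the coefficients. Convergence fails from
every point outside it, so the original assertion about all starting points
needs a correction in degenerate cases. The proof uses no algebraic geometry,
irreducibility, small sets or drift criterion.

\medskip
\noindent\textbf{AMS Subject Classification.} Primary 62M10; Secondary 60J05.
\end{abstract}

\section{Introduction}

A periodic $GARCH(p,q)$ process ($PGARCH$) with period $s\geq1$, as introduced
by Bollerslev and Ghysels (1996), is a solution of
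\begin{equation}\label{model}
\left\{
\begin{array}{l}
X_n=\varepsilon_n\sqrt{h_n},\\[2pt]
h_n=\alpha_0(n)+\sum\limits_{i=1}^{p}\alpha_i(n)X_{n-i}^2
+\sum\limits_{j=1}^{q}\beta_j(n)h_{n-j},
\end{array}
\right.\qquad n\in\mathbb{Z}.
\end{equation}
Here $(\varepsilon_n)$ is i.i.d.\ with $E\varepsilon_n^2=1$, the coefficients
are non-negative and $s$-periodic in $n$, and $\omega:=\min_n\alpha_0(n)>0$.
Adding zero coefficients if necessary, we take $p,q\geq1$.

The squared observations and conditional variances of one period, with their
lags, form a Markov chain $(Y_t)$ in $\R^D$, $D=s(p+q)$. Theorem 6 of Bibi and
Aknouche (2007) states that, under stability conditions and for absolutely
continuous innovations, this chain is geometrically ergodic and its stationary
version is exponentially $\beta$-mixing. We give a direct proof under weaker
hypotheses: a negative top Lyapunov exponent and an absolutely continuous
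component in the law of $\varepsilon_n^2$.

One point of the statement has to be corrected. The definition of geometric
ergodicity in that paper asks for convergence from \emph{every} point of
$\R^D$, and this can fail under its hypotheses (Example~\ref{ex:counter}). We
prove geometric convergence from every point of an affine space $L$ of full
stationary measure, and show that there is no convergence in total variation
from any other point. For almost all coefficients $L=\R^D$. The mixing
assertion, and geometric ergodicity in the usual almost-everywhere sense, hold
without exception.

The difficulty is that the transition law is singular and that the innovation
density has no regularity. Bibi and Aknouche leave it to Theorem 1 of Carrasco
and Chen (2002), which rests on Mokkadem's (1990) theory of polynomial
autoregressions. That theory obtains irreducibility from algebraic geometry and
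then applies the drift criterion for general Markov chains (see Meyn and
Tweedie, 1993). Boussama (1998), Mikosch and Straumann (2006) and Boussama,
Fuchs and Stelzer (2011) follow the same route for non-periodic models. Related
results are those of Alsmeyer (2003) on Harris recurrence of iterated Lipschitz
maps, Francq and Zako\"{\i}an (2006) on first-order models, and Lee and Shin
(2010) on seasonal models. The direct arguments of Fryzlewicz and Subba Rao
(2011) and of Doukhan and Neumann (2019) give mixing of the observations, but
they need a Lipschitz-type condition on the conditional laws. One-shot coupling
(Roberts and Rosenthal, 2002; Madras and Sezer, 2010; Sixta and Rosenthal,
2022) needs a similar quantitative bound. An arbitrary density does not provide
one.

Our proof has three steps.
\begin{enumerate}
\item The state is an affine function of the initial value and of the squared
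\emph{observations}. Hence a change of initial value within $L$ is cancelled
exactly by a non-random shift of finitely many of them
(Lemma~\ref{lem:control}).
\item A small shift leaves the two laws with a fixed amount of common mass
(Lemma~\ref{lem:overlap}).
\item This overlap and contraction in mean give a geometric rate by a short
induction (Lemma~\ref{lem:induction}). No modulus of continuity is needed.
\end{enumerate}
Beyond basic measure theory, we use only the Cayley--Hamilton theorem and the
continuity of translations and dilations in $\mathbb{L}^1(\R)$.

Several ingredients have earlier sources. The closest work is Boussama, Fuchs
and Stelzer (2011). They also write the new state as a function of the old
state and the new observation, use $\mathbb{L}^1$-continuity (their Proposition
3.2), allow a singular part in the noise (Remark 2.5), and observe that
convergence can fail outside the proper state space (Example 2.7).
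Lemma~\ref{lem:control} is standard linear control theory, whose use for mixing
is classical (Meyn and Tweedie, 1993; Shirikyan, 2017).
Lemma~\ref{lem:induction} is a dual form of contraction in a metric with a jump
at zero, as studied by Eberle and Majka (2019), and its proof uses the
Lipschitz envelope of McShane (1934). Our contribution is to combine these so
that neither algebraic geometry nor general Markov chain theory is needed.

Section 2 sets up the chain and the assumptions. Section 3 identifies $L$.
Section 4 proves the theorem and gives examples, and Section 5 concludes.

We use the following notation. Unless stated otherwise, $|\cdot|$ is the
maximum norm on $\R^D$ and $\Vert\cdot\Vert$ is the induced matrix norm. The
spectral radius is $\rho(\cdot)$, and a prime denotes transposition. For
probability measures, $\tv{\mu-\nu}=\sup_\Gamma|\mu(\Gamma)-\nu(\Gamma)|$, so
that $|\int F\,d\mu-\int F\,d\nu|\leq a\tv{\mu-\nu}$ when $0\leq F\leq a$. The
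letter $C$ denotes finite constants that depend only on the model and may
change from line to line.

\section{The Markov chain and its stationary solution}

With $y_n=X_n^2$ and $\eta_n=\varepsilon_n^2$, model \eqref{model} gives
\begin{align}
h_n&=\alpha_0(n)+\sum_{i=1}^{p}\alpha_i(n)y_{n-i}
+\sum_{j=1}^{q}\beta_j(n)h_{n-j},\label{filter}\\
y_n&=\eta_nh_n.\label{obs}
\end{align}
Period $t$ consists of the dates $st-s+1,\dots,st$. Put
\[
\uy_n=(y_n,\dots,y_{n-p+1},h_n,\dots,h_{n-q+1})',\qquad
Y_t=(\uy_{st-s+1}',\dots,\uy_{st}')',
\]
and $\ueta_t=(\eta_{st-s+1},\dots,\eta_{st})'$. Running
\eqref{filter}--\eqref{obs} over one period, from the last block of $Y_{t-1}$,
yields
\begin{equation}\label{sre}
Y_t=A(\ueta_t)Y_{t-1}+B(\ueta_t).
\end{equation}
Up to a shift of the index $t$, this is equation (2.3) of Bibi and Aknouche.
The entries of $A$ and $B$ are polynomials with non-negative coefficients and
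of degree at most one in each variable. Thus $A_t:=A(\ueta_t)$ and
$B_t:=B(\ueta_t)$ are non-negative and integrable. We write $Y_t^x$ for the
chain started at $x\in\R^D$, $P^t(x,\cdot)$ for its law, and
$\Pi_t=A_t\cdots A_1$, so that $Y_t^x-Y_t^{\tx}=\Pi_t(x-\tx)$. We make two
assumptions.

\medskip
\noindent\textbf{[H.1]} The absolutely continuous part of the law of $\eta_0$
has a density $f$ with $\kappa:=\int f>0$.

\smallskip
\noindent\textbf{[H.2]} There are $r\in(0,1]$ and $\theta\in(0,1)$ such that
$E\Vert\Pi_t\Vert^r\leq C\theta^t$ for all $t\geq1$.

\begin{remark}\label{rem:hyp}
The hypotheses of Theorem 6 of Bibi and Aknouche are:
\begin{itemize}
\item[(a)] $\ueta_0$ has a density, positive on its support (their Condition
B.0);
\item[(b)] $\rho(EA_0)<1$ (an equivalent form of their condition (3.1));
\item[(c)] the product over one period of the companion matrices of
$(\beta_j(n))_{j\leq q}$ has spectral radius less than one;
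\item[(d)] $E\Vert A_0\Vert^r<1$ and $\ueta_0\in\mathbb{L}^r$ for some
$r\in(0,1]$.
\end{itemize}
Clearly (a) implies [H.1]. Condition [H.2] does not depend on the norm, and by
independence it follows from (d) in any submultiplicative norm. So (b) and (c)
are not needed.

One may also replace (d) by (b), which gives [H.2] with $r=1$ because
$\Pi_t\geq0$ and $E\Pi_t=(EA_0)^t$. More generally, it suffices that the top
Lyapunov exponent be negative, that is, $E\log\Vert\Pi_k\Vert<0$ for some $k$.
Indeed $(E\Vert\Pi_k\Vert^r-1)/r$ decreases to $E\log\Vert\Pi_k\Vert$ as
$r\downarrow0$. Hence $E\Vert\Pi_k\Vert^r<1$ for small $r$, and [H.2] follows
by cutting $\Pi_t$ into blocks of length $k$. This last argument is that of
Berkes, Horv\'ath and Kokoszka (2003, Lemma 2.3).
\end{remark}

Both assumptions are in force from now on, and $(Y_t)$ denotes the usual series
solution
\[
Y_t=B_t+\sum_{k\geq1}A_t\cdots A_{t-k+1}B_{t-k}.
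\]
By [H.2] the $r$-th moments of the terms are summable. Since $r\leq1$, the
series converges almost surely and $E|Y_0|^r<\infty$. It is a non-negative,
strictly stationary solution of \eqref{sre}, and we call its marginal law
$\pi$. As $Y_t^x-Y_t=\Pi_t(x-Y_0)$ with $\Pi_t$ independent of $Y_0$,
\begin{equation}\label{sync}
E|Y_t^x-Y_t|^r\leq C(1+|x|^r)\theta^t,\qquad x\in\R^D.
\end{equation}
In particular $P^t(x,\cdot)\to\pi$ weakly for every $x$, so $\pi$ is the only
invariant probability measure.

\section{A linear representation and the state space}

Set \eqref{obs} aside and regard $y_1,y_2,\dots$ as free real inputs in
\eqref{filter}. By periodicity,
\begin{equation}\label{linear}
Y_t=MY_{t-1}+N(y_{st-s+1},\dots,y_{st})'+c,
\end{equation}
where $M$, $N$ and $c$ are non-random and do not depend on $t$. Zero inputs
correspond to $\ueta_t=0$, so $M=A(0)$. Hence $0\leq M^t\leq\Pi_t$ entrywise,
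and $M^t\to0$ by [H.2]. We may therefore define $x^*=(I-M)^{-1}c$.

\begin{definition}
Inputs $\uu_1,\dots,\uu_m\in\R^s$ \emph{cancel} $z\in\R^D$ if the recursion
$z_0=z$, $z_t=Mz_{t-1}+N\uu_t$ gives $z_m=0$. Let $V$ be the set of vectors
that can be cancelled for some $m\geq1$, and put $L=x^*+V$.
\end{definition}

\begin{lemma}\label{lem:control}
The set $V$ is a linear space, and for every large enough $m$ there is a linear
map $u:V\to\R^{ms}$ such that $u(z)$ cancels $z$. The chain can neither leave
nor enter $L$, and $\pi(L)=1$.
\end{lemma}

\begin{proof}
A cancelling sequence may be prolonged by zeros, so $V$ is a linear space. To
obtain $u$, cancel each vector of a basis in $m$ steps and extend linearly.

By the Cayley--Hamilton theorem, $M^D+a_1M^{D-1}+\dots+a_DI=0$ for some scalars
$a_i$. So $a_1\uu,\dots,a_D\uu$ cancel $N\uu$, and $V$ contains the range of
$N$. By definition, $z\in V$ if and only if $Mz+N\uu\in V$ for some $\uu$, and
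we now see that the choice of $\uu$ is irrelevant. By \eqref{linear},
$Y_t^x-x^*$ has the form $M(Y_{t-1}^x-x^*)+N\uu$. Thus $Y_t^x\in L$ if and only
if $x\in L$. Finally, $L$ is closed and $P^t(x^*,\cdot)\to\pi$ weakly, so
$\pi(L)=1$.
\end{proof}

\section{Geometric ergodicity and $\beta$-mixing}

Let $S=L\cap[0,\infty)^D$. The chain cannot leave $S$, and $\pi(S)=1$. We give
$S$ the metric $d(x,\tx)=|x-\tx|^r$. Fix $m$ as in Lemma~\ref{lem:control} and
so large that $E\Vert\Pi_m\Vert^r<1$, and put $Q=P^m$.

\begin{lemma}\label{lem:overlap}
There are $\lambda\in(0,1)$ and $K<\infty$ such that
\[
\tv{Q(x,\cdot)-Q(\tx,\cdot)}\leq\lambda+Kd(x,\tx),\qquad x,\tx\in S.
\]
\end{lemma}

\begin{proof}
For $y\in\R^{ms}$ and $1\leq n\leq ms$, let $h_n(x,y)$ and $\Psi(x,y)$ be the
values of $h_n$ and $Y_m$ that \eqref{filter} produces from the initial state
$x$ and the inputs $y$. Both are affine in $(x,y)$, and $h_n$ involves only $x$
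and $y_1,\dots,y_{n-1}$. Put $z=\tx-x\in V$ and $u=u(z)=(u_1,\dots,u_{ms})$.
Then
\[
\Psi(\tx,y+u)=\Psi(x,y),\qquad h_n(\tx,y+u)=h_n(x,y)+w_n,
\]
where $u_n$ and $w_n$ are linear functions of $z$ alone. Let $\xi$ and
$\tilde\xi$ be the random vectors $(y_1,\dots,y_{ms})$ of the chains started at
$x$ and $\tx$. Since $Y_m^x=\Psi(x,\xi)$ and $Y_m^{\tx}=\Psi(x,\tilde\xi-u)$,
it suffices to bound the distance between the laws of $\xi$ and $\tilde\xi-u$.

Given that the previous coordinates are $y_1,\dots,y_{n-1}\geq0$, the $n$-th
coordinates of these two vectors are distributed as $h\eta_0$ and
$(h+w_n)\eta_0-u_n$ respectively, where $h=h_n(x,y)\geq\omega$. If
$|w_n|<\omega$, both conditional laws therefore dominate the measure on
$[0,\infty)$ with density
\[
g_n(y_n\mid y_1,\dots,y_{n-1})=\min\left\{\frac1hf\Big(\frac{y_n}{h}\Big),\
\frac1{h+w_n}f\Big(\frac{y_n+u_n}{h+w_n}\Big)\right\}.
\]
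Substituting $y_n=hv$ shows that its mass is
\[
\int\min\{f(v),\,af(av+b)\}\,dv,\qquad
a=\frac h{h+w_n},\quad b=\frac{u_n}{h+w_n}.
\]
As $z\to0$, we have $(a,b)\to(1,0)$ uniformly in $h\geq\omega$. Moreover
$af(a\,\cdot+b)\to f$ in $\mathbb{L}^1(\R)$ as $(a,b)\to(1,0)$: this is clear
for continuous compactly supported functions, which are dense, and the maps are
isometries. So there is $\delta>0$, independent of $x$, $y$ and $n$, such that
the mass is at least $\kappa/2$ whenever $|z|\leq\delta$.

In that case the laws of $\xi$ and $\tilde\xi-u$ both dominate the measure on
$[0,\infty)^{ms}$ with density $\prod_ng_n$. Integrating in the order
$y_{ms},\dots,y_1$ shows that its mass is at least $(\kappa/2)^{ms}$. The
distance between the two laws is thus at most $\lambda:=1-(\kappa/2)^{ms}$. The
choice $K=\delta^{-r}$ covers the case $|z|>\delta$.
\end{proof}

Increasing $\lambda<1$ if necessary, we also have
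$E\Vert\Pi_m\Vert^r\leq\lambda$, and hence
\begin{equation}\label{contract}
E\,d(Y_m^x,Y_m^{\tx})\leq\lambda\,d(x,\tx).
\end{equation}

\begin{lemma}\label{lem:induction}
For all $k\geq1$ and $x,\tx\in S$,
\[
\tv{Q^k(x,\cdot)-Q^k(\tx,\cdot)}\leq\lambda^k+kK\lambda^{k-1}d(x,\tx).
\]
\end{lemma}

\begin{proof}
The case $k=1$ is Lemma~\ref{lem:overlap}. Assume the bound for $k$, and put
$a=\lambda^k$ and $b=kK\lambda^{k-1}$. For a Borel set $\Gamma$, define on $S$
\[
H(x)=Q^k(x,\Gamma),\qquad G(x)=\inf_{w\in S}\{H(w)+b\,d(x,w)\}.
\]
The function $G$ is $b$-Lipschitz for $d$ and satisfies $0\leq G\leq H$. The
induction hypothesis gives $H-G\leq a$. Applying \eqref{contract} to $G$ and
Lemma~\ref{lem:overlap} to $H-G$, we get
\[
|QH(x)-QH(\tx)|\leq b\lambda\,d(x,\tx)+a\big(\lambda+Kd(x,\tx)\big)
=\lambda^{k+1}+(k+1)K\lambda^kd(x,\tx).
\]
Since $QH=Q^{k+1}(\cdot,\Gamma)$, this is the bound for $k+1$.
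\end{proof}

\begin{theorem}\label{main}
Under {\rm[H.1]} and {\rm[H.2]}, and in particular under hypotheses
{\rm(a)--(d)} of Remark~\ref{rem:hyp}, the chain \eqref{sre} has a unique
invariant probability measure $\pi$, and $\pi(L)=1$. There are $C<\infty$ and
$\tau\in(0,1)$ such that the following hold for all $t\geq1$.
\begin{description}
\item[1.] If $x\in L$, then $\tv{P^t(x,\cdot)-\pi}\leq C(1+|x|^r)\tau^t$.
\item[2.] If $x\notin L$, then $\tv{P^t(x,\cdot)-\pi}=1$.
\item[3.] The chain with initial law $\pi$ is strictly stationary, and
\[
\beta_Y(t):=E\sup_{\Lambda\in\sigma(Y_i,\,i\geq t)}
\big|P(\Lambda\mid Y_i,\,i\leq0)-P(\Lambda)\big|\leq C\tau^t.
\]
\end{description}
\end{theorem}

\begin{proof}
The assertions on $\pi$ and on stationarity were proved in Sections 2 and 3.

\textbf{1.} Let $x\in L$, possibly with negative coordinates, and let
$j\geq p+q$. Each coordinate of $Y_j^x$ is of the form $h_n$ or $\eta_nh_n$,
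where $n$ lies in a period $i$ with $j-p-q<i\leq j$. This $h_n$ is a coordinate
of $Y_i^x$, and the same coordinate of $Y_i$ is at least $\omega$. Hence
$Y_j^x\in S$ unless $|Y_i^x-Y_i|>\omega$ for one of these $i$. By \eqref{sync}
and Markov's inequality,
\[
P(Y_j^x\notin S)\leq C(1+|x|^r)\theta^j.
\]
For $t=j+mk$ with $k\geq1$, we have
$P^t(x,\cdot)-\pi=E\{Q^k(Y_j^x,\cdot)-Q^k(Y_j,\cdot)\}$. Since
$k\lambda^{k-1}$ is bounded, Lemma~\ref{lem:induction} and \eqref{sync} give
\begin{align*}
\tv{P^t(x,\cdot)-\pi}
&\leq P(Y_j^x\notin S)+\lambda^k+kK\lambda^{k-1}E|Y_j^x-Y_j|^r\\
&\leq\lambda^k+C(1+|x|^r)\theta^j.
\end{align*}
Take $k=\lfloor t/(2m)\rfloor$, so that $j\geq t/2$, and
$\tau=\max(\lambda^{1/(2m)},\theta^{1/2})$. The finitely many $t$ for which
$k=0$ or $j<p+q$ are absorbed in $C$.

\textbf{2.} By Lemma~\ref{lem:control}, $P^t(x,L)=0$ and $\pi(L)=1$.

\textbf{3.} We argue as in Davydov (1973). By the Markov property,
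$P(\Lambda\mid Y_i,\,i\leq0)-P(\Lambda)$ is the integral of the $[0,1]$-valued
function $P(\Lambda\mid Y_t=\cdot)$ against $P^t(Y_0,\cdot)-\pi$. By part 1,
\[
\beta_Y(t)\leq E\tv{P^t(Y_0,\cdot)-\pi}\leq C(1+E|Y_0|^r)\tau^t.\qedhere
\]
\end{proof}

The rest of this section describes when $L=\R^D$. Note that the recursion
defining $V$ is \eqref{filter} with $\alpha_0$ deleted.

\begin{remark}\label{rem:generic}
For given $p$, $q$ and $s$, we have $V=\R^D$ outside a Lebesgue-null set of
coefficients. To see this, delete $\alpha_0$, start from zero, and consider the
linear map $(y_1,\dots,y_{p+q})\mapsto\uy_{p+q}$. Its determinant is a
polynomial in the coefficients. It is not the zero polynomial, because the map
permutes the coordinates when the recursion is $h_n=y_{n-p}$. Wherever the
determinant is non-zero, suitable inputs give $\uy_{p+q}=0$ from any initial
state, and zero inputs afterwards complete the cancellation.
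\end{remark}

\begin{example}\label{ex:11}
For $PGARCH(1,1)$ the recursion defining $V$ is
$h_n=\alpha_1(n)y_{n-1}+\beta_1(n)h_{n-1}$. Suppose that $\alpha_1(n)>0$ or
$\beta_1(n)=0$ for some $n$, which by periodicity we may take to be at least
$2$. Choose $y_{n-1}$ so that $h_n=0$, and let all later inputs vanish. This
shows that $L=\R^D$. In the remaining case $\alpha_1\equiv0$ and all
$\beta_1(n)>0$. Then $h_n=\beta_1(n)\cdots\beta_1(1)h_0$ whatever the inputs,
and $V$ is the hyperplane $\{h_0=0\}$.

If (d) is read in the Euclidean operator norm, as in the notation of Bibi and
Aknouche, it forces $p=q=1$, since otherwise $A_0$ has an entry equal to $1$.
On that reading their assertion for all $x\in\R^D$ is true except precisely in
the remaining case above.
\end{example}

\begin{example}\label{ex:counter}
The exception does occur under (a)--(d). Take $s=p=q=1$, Gaussian innovations,
$\alpha_0=1$, $\alpha_1=0$ and $\beta_1=1/4$. Then $A_0=(\eta_0,1)'(0,1/4)$.
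The spectral radii in (b) and (c) equal $1/4$, and in the Euclidean operator
norm $E\Vert A_0\Vert\leq E(1+\eta_0)/4=1/2$. Yet $h_n=4/3+4^{-n}(h_0-4/3)$,
while the stationary solution has $h_n=4/3$. So $\tv{P^t(x,\cdot)-\pi}=1$ for
all $t$ whenever $h_0\neq4/3$.
\end{example}

\section{Conclusion}

The $PGARCH$ recursion can be read in two ways. Driven by the innovations, it
contracts in mean under [H.2]. Driven by the squared observations, it is a
linear system with non-random coefficients, and under [H.1] a fixed shift of
the inputs makes nearby non-negative trajectories in $L$ meet with probability
bounded away from zero. These two facts give exponential $\beta$-mixing of the
stationary solution and geometric convergence in total variation from every
point of $L$. They also show that $L$ is exactly the set of starting points
from which the chain converges in total variation.

\section*{References}
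\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\small
\item Alsmeyer, G. (2003). On the Harris recurrence of iterated random
Lipschitz functions and related convergence rate results. \emph{J. Theoret.
Probab.} 16, 217--247.
\item Berkes, I., Horv\'ath, L. and Kokoszka, P. (2003). GARCH processes:
structure and estimation. \emph{Bernoulli} 9, 201--227.
\item Bibi, A. and Aknouche, A. (2007). On some probabilistic properties of
periodic GARCH processes. arXiv:0709.2983.
\item Bollerslev, T. and Ghysels, E. (1996). Periodic autoregressive
conditional heteroscedasticity. \emph{J. Bus. Econom. Statist.} 14, 139--151.
\item Boussama, F. (1998). \emph{Ergodicit\'e, m\'elange et estimation dans les
mod\`eles GARCH}. Doctoral thesis, Universit\'e Paris 7.
\item Boussama, F., Fuchs, F. and Stelzer, R. (2011). Stationarity and
geometric ergodicity of BEKK multivariate GARCH models. \emph{Stochastic
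Process. Appl.} 121, 2331--2360. Numbering as in arXiv:1106.0165.
\item Carrasco, M. and Chen, X. (2002). Mixing and moment properties of various
GARCH and stochastic volatility models. \emph{Econometric Theory} 18, 17--39.
\item Davydov, Yu. A. (1973). Mixing conditions for Markov chains. \emph{Theory
Probab. Appl.} 18, 312--328.
\item Doukhan, P. and Neumann, M. H. (2019). Absolute regularity of
semi-contractive GARCH-type processes. \emph{J. Appl. Probab.} 56, 91--115.
\item Eberle, A. and Majka, M. B. (2019). Quantitative contraction rates for
Markov chains on general state spaces. \emph{Electron. J. Probab.} 24.
arXiv:1808.07033.
\item Francq, C. and Zako\"{\i}an, J.-M. (2006). Mixing properties of a general
class of GARCH(1,1) models without moment assumptions on the observed process.
\emph{Econometric Theory} 22, 815--834.
\item Fryzlewicz, P. and Subba Rao, S. (2011). Mixing properties of ARCH and
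time-varying ARCH processes. \emph{Bernoulli} 17, 320--346.
\item Lee, O. and Shin, D. W. (2010). Geometric ergodicity and moment
conditions for a seasonal GARCH model with periodic coefficients. \emph{Comm.
Statist. Theory Methods} 39.
\item Madras, N. and Sezer, D. (2010). Quantitative bounds for Markov chain
convergence: Wasserstein and total variation distances. \emph{Bernoulli} 16,
882--908.
\item McShane, E. J. (1934). Extension of range of functions. \emph{Bull. Amer.
Math. Soc.} 40, 837--842.
\item Meyn, S. P. and Tweedie, R. L. (1993). \emph{Markov Chains and Stochastic
Stability}. Springer, London.
\item Mikosch, T. and Straumann, D. (2006). Stable limits of martingale
transforms with application to the estimation of GARCH parameters. \emph{Ann.
Statist.} 34, 493--522.
\item Mokkadem, A. (1990). Propri\'et\'es de m\'elange des processus
autor\'egressifs polynomiaux. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}
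26, 219--260.
\item Roberts, G. O. and Rosenthal, J. S. (2002). One-shot coupling for certain
stochastic recursive sequences. \emph{Stochastic Process. Appl.} 99, 195--208.
\item Shirikyan, A. (2017). Controllability implies mixing I. Convergence in
the total variation metric. \emph{Russian Math. Surveys} 72. arXiv:1803.01892.
\item Sixta, S. and Rosenthal, J. S. (2022). Convergence rate bounds for
iterative random functions using one-shot coupling. arXiv:2112.03982.
\end{list}

\end{document}
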